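\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}

\title{\bf A Relative Entropy Identity for the Large-Penalty Limit of
Entropic Partial Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic partial optimal transport lets mass remain unmatched at a price
$\lambda$. Yachimura and Zou proved that it tends to balanced entropic
transport as $\lambda\to\infty$, treating the unmatched mass, the optimal
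value and the optimizer by three separate arguments. We obtain all three
conclusions from one identity, found by adding a row and a column to the
balanced optimizer and computing a relative entropy. The proof needs
neither a completion of the partial coupling nor a passage to
subsequences. It also gives more: the errors decay exponentially in
$\lambda$, and the bounds do not depend on the number of points. The limit
theorems for transport plans, displacement interpolations and barycentric
projections between Gaussian mixtures follow.
\end{abstract}

{\footnotesize
\noindent\textbf{Key words.} partial optimal transport, entropic
regularization, relative entropy, matrix scaling, Gaussian mixtures

\smallskip
\noindent\textbf{AMS subject classifications.} 49Q22, 90C25, 94A17\par}

\section{Introduction}\label{sec:intro}

Entropic regularization is a common way to make discrete optimal transport
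(OT) tractable \cite{Cuturi,PC}. Let $a\in\RR^n$ and $b\in\RR^m$ be
probability vectors with positive entries, and let $C=(c_{ij})$ be a
nonnegative $n\times m$ matrix with largest entry $M$. Write $\Pi(a,b)$ for
the nonnegative matrices whose marginals are $a$ and $b$. For $\eps>0$, the
balanced problem is
\begin{equation}\label{eq:eot}
  \OT_\eps=\min_{\omega\in\Pi(a,b)}
  \bigl\{\langle C,\omega\rangle+\eps E(\omega)\bigr\},
  \qquad E(\omega)=\sum_{i,j}\omega_{ij}(\log\omega_{ij}-1).
\end{equation}

When the data contain outliers, one may prefer to leave some mass
unmatched. Caffarelli and McCann \cite{CM} reduced this partial problem to
a balanced one by adjoining a dummy point that absorbs the excess; see
\cite{Bai,CAG} for computational uses of this device. Yachimura and Zou
\cite{YZ} regularized the enlarged problem. For $\lambda>0$, their entropic
partial optimal transport (EPOT) problem is
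\begin{equation}\label{eq:epot}
  \OT_{\eps,\lambda}=\min_{\Gamma\in\Pi((a,1),(b,1))}
  \bigl\{\langle C,\Gamma^0\rangle+2\lambda(1-|\Gamma^0|)
  +\eps E(\Gamma)\bigr\},
\end{equation}
where $\Gamma^0$ is the upper left $n\times m$ block of $\Gamma$ and
$|\Gamma^0|$ is the sum of its entries. Let $\omega^\eps$ and
$\Gamma^{\eps,\lambda}$ be the minimizers of \eqref{eq:eot} and
\eqref{eq:epot}. The partial coupling, the unmatched mass and the value gap
are
\begin{equation}\label{eq:notation}
  \omega^{\eps,\lambda}=(\Gamma^{\eps,\lambda})^0,\qquad
  \rho=1-|\omega^{\eps,\lambda}|,\qquad
  D=\OT_\eps-\eps-\OT_{\eps,\lambda}.
\end{equation}

The main result of \cite{YZ} describes these objects for fixed $\eps$ and
growing $\lambda$. It consists of the following statements
\cite[Proposition~3.3, Theorem~3.4 and Corollary~3.6]{YZ}:
\begin{gather}
  \rho\le\frac{\eps(n+1)(m+1)}{2\lambda-M}
  \qquad\text{if }2\lambda>M,\label{eq:yz-mass}\\
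  0\le D\le M\rho+\eps\rho\bigl(2|\log\rho|+\log(nm)+2\bigr)
  \qquad\text{for all }\lambda>0,\label{eq:yz-value}\\
  D=O\Bigl(\frac{\log\lambda}{\lambda}\Bigr),\qquad
  \|\omega^{\eps,\lambda}-\omega^\eps\|_{\ell^1}\to0
  \qquad\text{as }\lambda\to\infty.\label{eq:yz-limit}
\end{gather}
From it they derive their limit theorems for EPOT between Gaussian
mixtures, in the framework of Chen, Georgiou and Tannenbaum \cite{CGT} and
Delon and Desolneux \cite{DD}.

The proof in \cite{YZ}, which is the only earlier one known to us, has
three stages. For the mass, it completes $\omega^{\eps,\lambda}$ to a
balanced coupling and bounds the range of $E$. For the value, it uses the
completion again and estimates separately the cost and the entropy of each
of the four blocks of $\Gamma^{\eps,\lambda}$. For the optimizer, it
extracts cluster points and identifies them by means of the first two
stages.

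Our aim is to replace these stages by one computation. We leave the partial
optimizer as it is, and compare it with a matrix $G$ obtained by bordering
the \emph{balanced} optimizer with its own scaling vectors. The result is
the identity
\begin{equation}\label{eq:identity}
  D+\eps\,\KL(\Gamma^{\eps,\lambda}\,|\,G)
  =(\kappa-2\lambda)\rho+2\eps\rho(1-\log\rho),
\end{equation}
where $\KL$ is the relative entropy and $\kappa\le M$. Both terms on the
left are nonnegative. Thus the right-hand side bounds the value gap, it
bounds the distance between the optimizers, and its nonnegativity bounds
the unmatched mass.

The tools are classical. The computation is a variant of the familiar one
that writes the entropic objective as a relative entropy with respect to a
scaled Gibbs kernel; see Csisz\'ar \cite{Csiszar} and the notes of Nutz
\cite{Nutz}. Exponential rates in the different limit $\eps\to0$ are due to
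Cominetti and San Mart\'in \cite{CSM}. Weed \cite{Weed} made those rates
explicit by comparing a linear function of $\rho$ with $\rho(1-\log\rho)$,
and we deduce the mass bound from \eqref{eq:identity} in the same way. Our
contribution is the choice of $G$ and the resulting proof.

Section~\ref{sec:prelim} proves the two standard facts that we need.
Section~\ref{sec:main} establishes \eqref{eq:identity} and a strengthened
form of \eqref{eq:yz-mass}--\eqref{eq:yz-limit}. Section~\ref{sec:gmm}
treats Gaussian mixtures, and Section~\ref{sec:conclusions} sums up. No
result of \cite{YZ} is used. We do not revisit the partial
Gromov--Wasserstein distance, whose properties \cite{YZ} obtains directly
from \cite{BaiGW}, independently of the results above.

\section{Preliminaries}\label{sec:prelim}

For a nonnegative vector or matrix $A$, the sum of its entries is $|A|$.
Logarithms are taken entrywise, $\langle\cdot,\cdot\rangle$ is the
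entrywise inner product, and $0\log0=0$.

\subsection{Scaling form of entropic minimizers}

The following lemma is standard \cite[Proposition~4.3]{PC}. It applies to
both \eqref{eq:eot} and \eqref{eq:epot}, since each objective is an affine
function plus $\eps E$.

\begin{lem}\label{lem:scaling}
Let $r,s$ be positive vectors with $|r|=|s|$, let $B$ be a real matrix, and
let $\eps>0$. Then $\langle B,A\rangle+\eps E(A)$ has exactly one minimizer
$A\in\Pi(r,s)$, and $A_{ij}=u_iv_je^{-B_{ij}/\eps}$ for some positive
vectors $u,v$.
\end{lem}

\begin{proof}
A continuous, strictly convex function on a nonempty compact convex set has
exactly one minimizer $A$. If an entry of $A$ vanished, the derivative of
the objective at $A$ toward the positive matrix $rs^\top/|r|\in\Pi(r,s)$
would be $-\infty$. Hence $A$ is positive, and Lagrange multipliers for the
linear marginal constraints give $B_{ij}+\eps\log A_{ij}=f_i+g_j$.
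\end{proof}

\subsection{Relative entropy}

For a nonnegative matrix $A$ and a positive matrix $G$ of the same size,
put
\begin{equation}\label{eq:kl}
  \KL(A\,|\,G)
  =\sum_{i,j}\Bigl(A_{ij}\log\frac{A_{ij}}{G_{ij}}-A_{ij}+G_{ij}\Bigr)
  =E(A)-\langle A,\log G\rangle+|G|.
\end{equation}
We use the usual comparison with the $\ell^1$ distance through the
Hellinger distance; see \cite[Section~2.4]{Tsybakov}.

\begin{lem}\label{lem:kl}
Every summand in \eqref{eq:kl} is nonnegative. If $|A|,|G|\le1$, then
$\|A-G\|_{\ell^1}^2\le4\,\KL(A\,|\,G)$.
\end{lem}

\begin{proof}
For $x,y>0$, the inequality $\log t\le t-1$ at $t=\sqrt{y/x}$ gives
$x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, and this remains true for $x=0$.
The second claim follows from the Cauchy--Schwarz inequality, because
$\sum_{i,j}(\sqrt{A_{ij}}+\sqrt{G_{ij}})^2\le2|A|+2|G|\le4$.
\end{proof}

\section{Large-Penalty Limit of EPOT}\label{sec:main}

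We keep the notation \eqref{eq:notation}. By the marginal constraints, the
first $n$ entries of the last column of $\Gamma^{\eps,\lambda}$ add up to
$\rho$, and so do the first $m$ entries of its last row. All entries are
positive by Lemma~\ref{lem:scaling}, so $0<\rho<1$. Set
\begin{equation*}
  \theta=\exp\Bigl(\frac{M-2\lambda}{2\eps}\Bigr).
\end{equation*}

\begin{thm}\label{thm:main}
For all $\eps>0$ and $\lambda>0$,
\begin{gather}
  0\le D\le(M-2\lambda)\rho+2\eps\rho\bigl(1+|\log\rho|\bigr)
  \le2\eps\theta,\label{eq:value}\\
  \rho\le e\,\theta,\label{eq:mass}\\
  \|\omega^{\eps,\lambda}-\omega^\eps\|_{\ell^1}\le\sqrt{8\theta}.
  \label{eq:plan}
\end{gather}
\end{thm}

\begin{proof}
The matrix
$\bigl(\begin{smallmatrix}\omega^\eps&0\\0&1\end{smallmatrix}\bigr)$
is feasible for \eqref{eq:epot}, with objective value $\OT_\eps-\eps$.
Hence $D\ge0$.

Normalizing the vectors in Lemma~\ref{lem:scaling}, we write
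\begin{equation}\label{eq:gibbs}
  \omega^\eps_{ij}=p_iq_j\,e^{(\kappa-c_{ij})/\eps}
\end{equation}
with positive probability vectors $p,q$ and $\kappa\in\RR$. Summing over
$i,j$ gives $1\ge e^{(\kappa-M)/\eps}$, so $\kappa\le M$. Inserting the
logarithm of \eqref{eq:gibbs} into \eqref{eq:eot} gives
\begin{equation}\label{eq:balanced-value}
  \OT_\eps=S+\kappa-\eps,\qquad\text{where }
  S=\eps\langle a,\log p\rangle+\eps\langle b,\log q\rangle.
\end{equation}

Let $\Gamma=\Gamma^{\eps,\lambda}$, and define
\begin{equation*}
  G=\begin{pmatrix}\omega^\eps&\rho\,p\\ \rho\,q^\top&1\end{pmatrix},
  \qquad |G|=2+2\rho.
\end{equation*}
The factor $p_i$ occurs throughout row $i$ of $G$, where $\Gamma$ has mass
$a_i$. The factor $q_j$ occurs throughout column $j$, where $\Gamma$ has
mass $b_j$. The factor $\rho$ occurs in the two off-diagonal blocks, where
$\Gamma$ has total mass $2\rho$. Therefore
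\begin{equation*}
  \eps\langle\Gamma,\log G\rangle
  =S+\kappa(1-\rho)-\langle C,\Gamma^0\rangle+2\eps\rho\log\rho.
\end{equation*}
Expressing $E(\Gamma)$ through \eqref{eq:kl}, we obtain
\begin{align*}
  \OT_{\eps,\lambda}
  &=\langle C,\Gamma^0\rangle+2\lambda\rho
    +\eps\bigl(\KL(\Gamma\,|\,G)+\langle\Gamma,\log G\rangle
    -2-2\rho\bigr)\\
  &=(S+\kappa-2\eps)+\eps\,\KL(\Gamma\,|\,G)
    -(\kappa-2\lambda)\rho-2\eps\rho(1-\log\rho).
\end{align*}
By \eqref{eq:balanced-value}, this is the identity \eqref{eq:identity}.

Since $\kappa\le M$ and $1+\log t\le t$, it follows that
\begin{align*}
  0\le D+\eps\,\KL(\Gamma\,|\,G)
  &\le(M-2\lambda)\rho+2\eps\rho(1-\log\rho)\\
  &=2\eps\rho\Bigl(1+\log\frac\theta\rho\Bigr)\le2\eps\theta.
\end{align*}
Dropping the relative entropy gives \eqref{eq:value}. The chain also forces
$1+\log(\theta/\rho)\ge0$, which is \eqref{eq:mass}. Finally, dropping $D$
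and keeping only the upper left block in the relative entropy gives
$\KL(\omega^{\eps,\lambda}\,|\,\omega^\eps)\le2\theta$, and
Lemma~\ref{lem:kl} yields \eqref{eq:plan}.
\end{proof}

\begin{cor}[Yachimura and Zou \cite{YZ}]\label{cor:yz}
The statements \eqref{eq:yz-mass}--\eqref{eq:yz-limit} hold. In particular,
$\OT_{\eps,\lambda}\to\OT_\eps-\eps$ as $\lambda\to\infty$.
\end{cor}

\begin{proof}
If $x=(2\lambda-M)/(2\eps)$ is positive, then \eqref{eq:mass} gives
$\rho\le e^{1-x}\le1/x=2\eps/(2\lambda-M)$, which implies
\eqref{eq:yz-mass}. The upper bound in \eqref{eq:yz-value} exceeds the
first upper bound in \eqref{eq:value} by $2\lambda\rho+\eps\rho\log(nm)$.
Since $\theta$ decays exponentially in $\lambda$, \eqref{eq:value} and
\eqref{eq:plan} imply \eqref{eq:yz-limit}.
\end{proof}

\begin{rem}\label{rem:sharp}
For $n=m=1$, the definitions give
\[
  D=2\eps\max_{0\le t\le1}
  \bigl\{t\log\theta-t\log t-(1-t)\log(1-t)\bigr\}
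  =2\eps\log(1+\theta),
\]
and the maximum is attained at $\rho=\theta/(1+\theta)$. Thus the constant
in $D\le2\eps\theta$ and the exponential rate in \eqref{eq:mass} cannot be
improved in general. We make no such claim for \eqref{eq:plan}.
\end{rem}

\section{Consequences for Gaussian Mixture Models}\label{sec:gmm}

Let $\mu=\sum_ia_i\mu_i$ and $\nu=\sum_jb_j\nu_j$, where $\mu_i$ and
$\nu_j$ are Gaussian measures on $\RR^d$ with positive definite
covariances. Take $c_{ij}=W_2^2(\mu_i,\nu_j)$, and let $T_{ij}$ be the
optimal map from $\mu_i$ to $\nu_j$, which is affine \cite{DD}.

\subsection{Transport plans and displacement interpolations}

A nonnegative $n\times m$ matrix $\omega$ induces a plan and, for
$t\in[0,1]$, an interpolation:
\begin{equation*}
  \gamma_\omega=\sum_{i,j}\omega_{ij}(\Id,T_{ij})_\#\mu_i,\qquad
  \mu^t_\omega=\sum_{i,j}\omega_{ij}
  \bigl((1-t)\Id+tT_{ij}\bigr)_\#\mu_i.
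\end{equation*}
The minimizers of $\langle C,\omega\rangle$ on $\Pi(a,b)$ form a compact
convex set $\mathcal S$. Let $\omega^*$ be its element of maximum entropy,
that is, the unique minimizer of $E$ on $\mathcal S$. We write
$\gamma^{\eps,\lambda}$, $\gamma^\eps$ and $\gamma^*$ for the plans induced
by $\omega^{\eps,\lambda}$, $\omega^\eps$ and $\omega^*$.

Convergence in total variation implies narrow convergence, so the next
theorem contains \cite[Theorems~4.1 and~4.3 and Proposition~4.4]{YZ}. The
passage from matrices to measures is the same as in \cite{YZ}, and the
selection of $\omega^*$ is the classical argument found in
\cite{CSM} and \cite[Proposition~4.1]{PC}.

\begin{thm}\label{thm:gmm}
We have
\begin{equation*}
  \|\gamma^{\eps,\lambda}-\gamma^\eps\|_{\TV}\le\sqrt{8\theta},
  \qquad
  \lim_{\eps\to0}\|\gamma^\eps-\gamma^*\|_{\TV}=0.
\end{equation*}
Hence
$\lim_{\eps\to0}\lim_{\lambda\to\infty}\gamma^{\eps,\lambda}=\gamma^*$ in
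total variation. Moreover, $\gamma^{\eps,\lambda}\to\gamma^*$ whenever
$\eps\to0$ and $(2\lambda-M)/\eps\to\infty$. The corresponding statements
hold for the interpolations, uniformly in $t\in[0,1]$.
\end{thm}

\begin{proof}
Both $\gamma_\omega$ and $\mu^t_\omega$ are combinations of fixed
probability measures with coefficients $\omega_{ij}$. They are therefore
$1$-Lipschitz functions of $\omega$, from $\ell^1$ to total variation. In
view of \eqref{eq:plan}, it remains to show that $\omega^\eps\to\omega^*$.
The optimality of $\omega^*$ and of $\omega^\eps$ gives
\begin{equation*}
  0\le\langle C,\omega^\eps-\omega^*\rangle
  \le\eps\bigl(E(\omega^*)-E(\omega^\eps)\bigr).
\end{equation*}
Since $E$ is continuous on the compact set $\Pi(a,b)$, any cluster point
$\omega$ as $\eps\to0$ lies in $\mathcal S$ and satisfies
$E(\omega)\le E(\omega^*)$. Thus $\omega=\omega^*$.
\end{proof}

\subsection{Barycentric projection maps}

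Let $h_i$ be the density of $\mu_i$. For a positive matrix $\omega$, the
barycentric projection of $\gamma_\omega$ is
\begin{equation*}
  T_\omega(x)=\frac{\sum_{i,j}\omega_{ij}h_i(x)T_{ij}(x)}
                   {\sum_{i,j}\omega_{ij}h_i(x)}.
\end{equation*}
The following result is \cite[Theorem~6.1]{YZ}. Dominated convergence
replaces the estimates on the numerator and denominator made there.

\begin{thm}\label{thm:bary}
For fixed $\eps>0$, we have
$T_{\omega^{\eps,\lambda}}\to T_{\omega^\eps}$ in $L^2(\mu)$ as
$\lambda\to\infty$.
\end{thm}

\begin{proof}
For each $x$, the value $T_\omega(x)$ is continuous in the positive matrix
$\omega$, so \eqref{eq:plan} gives pointwise convergence. Since
$T_\omega(x)$ is a weighted average of the points $T_{ij}(x)$, its norm is
at most $\max_{i,j}\|T_{ij}(x)\|$. This bound grows at most linearly in $x$
and hence belongs to $L^2(\mu)$. The dominated convergence theorem
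completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The large-penalty theorem of Yachimura and Zou follows from the identity
\eqref{eq:identity} and the signs of its two left-hand terms. The resulting
estimates \eqref{eq:value}--\eqref{eq:plan} hold for every $\eps,\lambda>0$
and involve the data only through the largest cost. They replace the rates
$O(1/\lambda)$ for the mass and $O(\log\lambda/\lambda)$ for the value by
$O(e^{-\lambda/\eps})$, and they supply a rate for the optimizer. For
Gaussian mixtures, they also allow the large-penalty and zero-entropy
limits to be taken simultaneously.

\end{document}
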